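# The exact minimax risk of community detection for weighted bipartite networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted bipartite networks record ratings, messages and other interactions whose distribution is rarely known. Qing and Wang (2023) proposed the Bipartite Distribution-Free model for such data. They bounded the error of spectral clustering by a multiple of $\log n$ divided by the signal-to-noise ratio. Here we determine the limit of the minimax misclustering proportion itself, for fixed numbers of communities, comparable numbers of row and column nodes, and equal or generic community proportions. The limit is given by a finite-dimensional variational formula, valid for every connectivity matrix and all but countably many signal-to-noise ratios. Each edge may have its own unknown distribution, subject to a variance bound and a Lindeberg condition. The formula shows that Gaussian noise of constant variance is least favourable. The limit is attained in polynomial time when the signal-to-noise ratio exceeds a constant, and at every ratio for two symmetric communities. We also treat the degree-corrected model.

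**Keywords:** Community detection, weighted bipartite network, distribution-free model, minimax risk, universality.

## 1. Introduction

Many data sets attach a weight to each pair formed by a sending node and a receiving node. The Stochastic co-Blockmodel of Rohe et al. (2016) describes communities in such data when the weights are binary. The Bipartite Distribution-Free model (BiDFM) of Qing and Wang (2023) keeps only the independence of the edges and the block form $\rho Z_rPZ_c'$ of their means. Suppose that the variances are at most $\gamma\rho$, that $P$ is fixed and of full rank, and that all communities have size of order $n$. Under a bound on the size of the weights, their Theorem 1 shows that the spectral method BiSC has error
$$O\big(\gamma\log n/(\rho n)\big).\tag{1}$$
This bound is informative only when the signal-to-noise ratio $\rho n/\gamma$ exceeds $\log n$.

Sharper results are known for particular families of weights. For binary bipartite networks they include optimal exponential rates (Zhou and Amini, 2020; Braun and Tyagi, 2023) and exact recovery (Ndaoud et al., 2022; Qing, 2026). Exponential rates are also known for weights with regular densities (Xu et al., 2020) and for Gaussian or sub-Gaussian noise (Löffler et al., 2021; Zhang and Zhou, 2024). These results are sharp when the signal-to-noise ratio diverges.

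For a bounded ratio, exact limits are known in Bayesian models with a known noise law. They mostly concern mutual information and squared error (Deshpande et al., 2017; Miolane, 2017; Lelarge and Miolane, 2019; Reeves et al., 2019; Chen et al., 2022). Mossel and Xu (2016) obtain the misclustering proportion in some binary two-community models, and Guionnet et al. (2022) allow a known variance profile. For heavy-tailed noise and a rank-one signal, Ding et al. (2020) obtain a positive correlation with the signal down to the spectral threshold.

However, to our knowledge, no earlier work gives the smallest achievable error when the distributions and variances of the edges are unknown. This paper determines it. The contributions are as follows.

(1) Exact risk. We compute the limit of the minimax misclustering proportion under BiDFM. The answer has no logarithmic factor and no unspecified constant. It needs neither bounded weights nor a rank condition on $P$.

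(2) Algorithm. We attain the limit by adding noise that equalizes the unknown variances and then validating candidate solutions on held-out nodes. The method does not take $P$ as an input.

(3) Computation. A polynomial-time version attains the same limit whenever $P$ has distinct rows and the signal-to-noise ratio exceeds a constant. For two symmetric communities it does so at every ratio.

(4) Degree correction. The formula extends to unknown node degree parameters with a known limiting distribution.

The proofs use the Gaussian free energy formula of Chen et al. (2022). They also borrow the side-channel perturbation used by Lelarge and Miolane (2019), the Lindeberg principle (Chatterjee, 2006), and the idea of transferring overlaps through constrained free energies (Guionnet et al., 2023). The new steps are the removal of an arbitrary unknown variance profile and the validation step, which turns a success probability of $e^{-o(n)}$ into an estimator.

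We use the following notation. A prime denotes transposition and $\circ$ the entrywise product. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, spectral and Frobenius norms. The cut norm is $\|M\|_\square=\max\{u'Mv:\|u\|_\infty,\|v\|_\infty\le1\}$. The positive semidefinite order is $\preceq$, and $M_+$ is the positive part of a symmetric matrix. The symbols $\xi,\xi_i$ and $G$ denote independent standard Gaussian vectors and matrices, and $\Phi$ is the standard normal distribution function. Constants $C,c>0$ do not depend on the network size.

## 2. Bipartite Distribution-Free model

This section defines the minimax problem and its limiting value, describes the algorithm, and states the main results. We discuss row nodes. The results for column nodes follow by transposition.

### 2.1. Model

Fix $K_r,K_c$, a matrix $P\in[-1,1]^{K_r\times K_c}$, and probability vectors $\pi_r,\pi_c$ with positive entries. Let $Z_r,Z_c$ be the membership matrices and let $g_i$ be the label of row node $i$. We consider sequences with
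$$N:=\gamma/\rho\to\infty,\qquad n_r/N\to a,\qquad n_c/N\to b,\qquad a,b\in(0,\infty).$$
Thus $a$ and $b$ are the limits of the signal-to-noise ratios $\rho n_r/\gamma$ and $\rho n_c/\gamma$. Fix any sequence $\zeta=\zeta_N\to0$ with $\zeta\ge N^{-1/3}$.

**Definition 1.** The class $\mathcal P_N$ consists of all laws of $A\in\mathbb R^{n_r\times n_c}$ with independent entries such that:

- $\mathbb EA=\Omega=\rho Z_rPZ_c'$, and each community proportion is within $\zeta$ of the corresponding entry of $\pi_r$ or $\pi_c$;
- the entries of $W=A-\Omega$ satisfy
$$\mathbb EW_{ij}^2\le\gamma\rho,\qquad \mathbb E\big[W_{ij}^2\,1\{|W_{ij}|>\zeta\gamma\}\big]\le\zeta\gamma\rho.\tag{2}$$

The second part of (2) is a Lindeberg condition. Assumption 1 of Qing and Wang (2023) gives $|W_{ij}|\le C\gamma/\sqrt{\log N}$, so it implies this condition with $\zeta=C/\sqrt{\log N}$.

The loss and the minimax risk are
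$$\ell(\hat g,g)=\min_{\varpi}\frac1{n_r}\sum_i1\{\hat g_i\ne\varpi(g_i)\},\qquad \mathcal R_N=\inf_{\hat g}\sup_{\mathcal P_N}\mathbb E\,\ell(\hat g,g),$$
where $\varpi$ ranges over permutations of the labels and estimators may be randomized. The criterion $\hat f_r$ bounded in (1) satisfies $2\ell\le\hat f_r\le\ell\,n_r/n_{r,\min}$, where $n_{r,\min}$ is the size of the smallest row community.

From now on we divide $A$ by $\sqrt{\gamma\rho}$. Writing $X=Z_r$ and $Y=Z_c$, with rows $x_i'$ and $y_j'$, we have
$$A=N^{-1/2}XPY'+W,\qquad \sigma_{ij}^2:=\mathbb EW_{ij}^2\le1,\qquad \mathbb E\big[W_{ij}^2\,1\{|W_{ij}|>\zeta\sqrt N\}\big]\le\zeta.\tag{3}$$
Let $\mu_r$ be the law of the basis vector $x=e_g$ with $g\sim\pi_r$, and define $\mu_c$ likewise. We call a sequence of networks *regular with parameters $(a,b)$* if (3) holds with independent centred noise and some $\zeta\to0$, if $(n_r,n_c)/N\to(a,b)$, and if the empirical laws of the $x_i$ and $y_j$ converge to $\mu_r$ and $\mu_c$.

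The limit of $\mathcal R_N$ is expressed through a problem with one node. For $S\succeq0$, draw $x\sim\mu_r$ and observe $w=Sx+S^{1/2}\xi$. The posterior law of $x$ is proportional to $e^{w'u-u'Su/2}\mu_r(du)$. Let $f_S(w)$ be its mean and let $p_{S,k}(w)$ be the probability it gives to community $k$. Put
$$\psi_r(S)=\mathbb E\log\int e^{w'u-u'Su/2}\mu_r(du),\qquad \psi_r^*(Q)=\sup_{S\succeq0}\big\{\tfrac12\operatorname{tr}(SQ)-\psi_r(S)\big\},$$
$$\Psi_r(S)=\mathbb E\,f_S(w)f_S(w)',\qquad \mathcal E_r(S)=1-\mathbb E\max_kp_{S,k}(w).$$
Define $\psi_c,\psi_c^*,\Psi_c$ from $\mu_c$ in the same way. On pairs of positive semidefinite matrices, consider
$$\mathcal V(Q_r,Q_c)=\frac{ab}2\operatorname{tr}(Q_rPQ_cP')-a\psi_r^*(Q_r)-b\psi_c^*(Q_c).$$
Among its maximizers, take one whose second component has the largest trace, and call that component $Q^*$. Lemma 5 shows that $Q^*$ is well defined. Finally, set
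$$S^*=bPQ^*P',\qquad R_r(a,b)=\mathcal E_r(S^*).\tag{4}$$

### 2.2. Algorithm

The algorithm reduces each row of $A$ to the one-node problem. For $U\in\mathbb R^{n_c\times d}$ with rows $U_j'$, put
$$M(U)=U'YP'/N,\qquad \Sigma(U)=U'U/N.$$
Given a target covariance $\Sigma$, the *score* of row $i$ is
$$w_i(U,\Sigma)=\frac1{\sqrt N}\sum_jA_{ij}U_j+\Big(\Sigma-\frac1N\sum_jA_{ij}^2U_jU_j'\Big)_+^{1/2}\xi_i.$$
The second term supplies the variance that row $i$ lacks.

**Lemma 1.** *Along a regular sequence, the bounded-Lipschitz distance between the law of $w_i(U,\Sigma)$ and $\mathcal N(M(U)x_i,\Sigma)$ tends to zero. The convergence is uniform over $i$ and over deterministic $U,\Sigma$ with $\max_j|U_j|\le C$ and $\Sigma(U)\preceq\Sigma\preceq CI$.*

**Definition 2.** A matrix $U\in\mathbb R^{n_c\times K_r}$ is an *$(S,\eta)$-feature* if $\|M(U)-S\|\le\eta$ and $\Sigma(U)\preceq S+\eta I$.

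A *generator* is a randomized procedure that maps a network to a list of $n_c\times K_r$ matrices, with entries bounded independently of $N$. Algorithm 1 only needs the list to contain one good feature. We call it BiVE, for bipartite clustering by variance equalization. Below, $\chi_M(\omega)=\int e^{\mathrm i\omega'Mu}\mu_r(du)$.

**Algorithm 1 (BiVE).**

*Require:* $A$, $N$, $\mu_r$, an integer $L\ge2$, a number $\eta\in(0,1)$, and a generator.

*Ensure:* row labels $\hat g$.

1. Split the rows at random into folds $\mathcal I_0,\dots,\mathcal I_L$ whose sizes differ by at most one. For $1\le s\le L$, run the generator on the rows outside $\mathcal I_0\cup\mathcal I_s$ to get a list $\mathcal L_s$.
2. Fix finite $\eta$-nets $\mathcal S$ of $\{0\preceq S\preceq bK_rI\}$ and $\mathcal W$ of the unit ball of $\mathbb R^{LK_r}$. For $S\in\mathcal S$ and $U_s\in\mathcal L_s$, put $\mathbf U=(U_1,\dots,U_L)$ and $\mathbf S=(S,\dots,S)'$. Accept $(S,\mathbf U)$ if $\Sigma(U_s)\preceq S+2\eta I$ for all $s$ and $\max_{\omega\in\mathcal W}|\hat\chi_{\mathbf U}(\omega)-\chi_{\mathbf S}(\omega)|\le\sqrt\eta$, where
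$$\hat\chi_{\mathbf U}(\omega)=\frac{e^{\omega'\Sigma(\mathbf U)\omega/2}}{|\mathcal I_0|}\sum_{i\in\mathcal I_0}e^{\mathrm i\omega'w_i(\mathbf U,\Sigma(\mathbf U))}.$$
3. Choose an accepted pair with the smallest $\mathcal E_r(S)$. For $i\in\mathcal I_s$ with $s\ge1$, set $\hat g_i=k$ with probability proportional to $p_{S,k}(w_i(U_s,S+2\eta I))^L$. Label $\mathcal I_0$ arbitrarily. If no pair is accepted, label all rows arbitrarily.

Our general generator samples from the posterior that would be correct for Gaussian noise. Define
$$\mathcal H_{A,P}(\tilde X,\tilde Y)=N^{-1/2}\sum_{i,j}A_{ij}\,\tilde x_i'P\tilde y_j-\frac1{2N}\sum_{i,j}(\tilde x_i'P\tilde y_j)^2.$$
Let $\mathbb G_{A,P}$ be the law of $\tilde Y$ under the probability measure proportional to $e^{\mathcal H_{A,P}}\,d\mu_r^{\otimes n_r}d\mu_c^{\otimes n_c}$.

**Algorithm 2 (posterior generator).**

*Require:* $A$, $N$, $\mu_r$, $\mu_c$, an integer $m$, and $\kappa>0$.

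*Ensure:* a list of matrices.

1. Let $\hat V$ minimize $\|A\circ A+V-\mathbf 1\mathbf 1'\|_\square$ over $V\in[0,1]^{n_r\times n_c}$. Put $A^\sharp_{ij}=A_{ij}+\hat V_{ij}^{1/2}G_{ij}$.
2. Repeat the following independently $\lfloor e^{\kappa N}\rfloor$ times. Draw $\tilde P$ uniformly from $[-1,1]^{K_r\times K_c}$, draw $Y^1,\dots,Y^m$ independently from $\mathbb G_{A^\sharp,\tilde P}$, and add $m^{-1}\sum_lY^l\tilde P'$ to the list.

### 2.3. The optimality of BiVE under BiDFM

The validation step fits a mixture with weights $\pi_r$. The following assumption makes the components of that mixture identifiable.

**Assumption 1.** *Whenever two sets of row communities have the same total mass under $\pi_r$, some bijection between them preserves the mass of each community.*

It holds for equal proportions, for every $\pi_r$ when $K_r=2$, and for Lebesgue-almost every $\pi_r$.

**Lemma 2.** *Suppose Assumption 1 holds. There are $\kappa_0(L,\eta)>0$ and $\epsilon_L(\eta)$, with $\epsilon_L(\eta)\to0$ as $\eta\to0$, for which the following is true along every regular sequence with parameters $(a,b)$. Let $0\preceq S_0\preceq bK_rI$. If each $\mathcal L_s$ has at most $e^{\kappa_0N}$ members and contains an $(S_0,\eta)$-feature with probability at least $1-\eta-o(1)$, then BiVE satisfies*
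$$\limsup\mathbb E\,\ell(\hat g,g)\le\mathcal E_r(S_0)+\frac{1+\log K_r}L+\epsilon_L(\eta).$$

**Lemma 3.** *Let $\eta,\kappa>0$ and $m\ge4bK_r/\eta$. Along every regular sequence with parameters $(a,b)$, the list of Algorithm 2 contains an $(S^*,\eta)$-feature with probability tending to one.*

These lemmas give the upper bound in the main result.

**Theorem 1.** *For all $P,\pi_r,\pi_c$, the function $R_r$ in (4) is nonincreasing in each argument, and*
$$\liminf\mathcal R_N\ge R_r(a,b).$$
*Suppose Assumption 1 holds, and put $R_r(a-,b)=\lim_{\tilde a\uparrow a}R_r(\tilde a,b)$. For every $\varepsilon>0$, BiVE with Algorithm 2 and suitable constants $L,\eta,m,\kappa$ satisfies*
$$\limsup\ \sup_{\mathcal P_N}\mathbb E\,\ell(\hat g,g)\le R_r(a-,b)+\varepsilon.$$
*Consequently, under Assumption 1, for each value of $b/a$ and all but countably many $a$,*
$$\lim\mathcal R_N=R_r(a,b).$$

Algorithm 2 takes exponential time. To state a polynomial-time result, put $D_c=\operatorname{diag}(\pi_c)$ and
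$$\bar S=bPD_cP',\qquad T(S)=bP\,\Psi_c\big(aP'\Psi_r(S)P\big)P'.$$
The map $T$ is the state evolution map of approximate message passing; see Miolane (2017). It is monotone and satisfies $T(S)\preceq\bar S$. Hence the iterates $T^t(\bar S)$ decrease to a fixed point $S^\infty$.

**Theorem 2.** *Suppose Assumption 1 holds, together with one of the following conditions.*

*(i) The rows of $P$ are distinct and $a\ge a_0$, where $a_0$ depends only on $P,\pi_r,\pi_c$ and $b/a$.*

*(ii) $P=\begin{pmatrix}1&-1\\-1&1\end{pmatrix}$, $\pi_r=\pi_c=(\frac12,\frac12)$, and $a,b>0$ are arbitrary.*

*Then $\lim\mathcal R_N=R_r(a,b)=\mathcal E_r(S^\infty)$. For every $\varepsilon>0$, BiVE with a suitable generator runs in polynomial time and has worst-case risk at most $R_r(a,b)+\varepsilon+o(1)$.*

*In case (i), with $C$ depending only on $\pi_r$ and $b/a$,*
$$R_r(a,b)\le C\exp\Big(-\frac b8\min_{k\ne\tilde k}\sum_l\pi_{c,l}(P_{kl}-P_{\tilde kl})^2\Big).\tag{5}$$
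*In case (ii), $R_r(a,b)=\Phi(-\sqrt{\lambda_*})$, where $\lambda_*$ is the largest solution of*
$$\lambda=b\,\varphi(a\,\varphi(\lambda)),\qquad \varphi(\lambda)=\mathbb E\tanh(\lambda+\sqrt\lambda\,\xi).$$
*This risk is below $1/2$ if and only if $ab>1$.*

Time is counted in arithmetic operations. The degree of the polynomial depends on $\varepsilon$ and on the model parameters.

**Remark 1.** At every fixed $(a,b)$, the bound (1) diverges. The lower bound in Theorem 1 uses only standard Gaussian noise. Truncating that noise at $\pm4\sqrt{\log N}$ changes the law of $A$ by $o(1)$ in total variation. So the limit is unchanged if $\mathcal P_N$ is restricted to the bounded weights of Qing and Wang (2023).

**Remark 2.** Suppose that $P$ has distinct rows, Assumption 1 holds, $n_c/n_r$ has a positive finite limit, and $\rho n_r/\gamma\to\infty$ arbitrarily slowly. Replace $\gamma$ by the larger value $\rho n_r/a$ for a large fixed $a$. The Lindeberg condition then follows from the original variance bound. Letting $a\to\infty$ in (5) shows that the minimax risk tends to zero. Thus consistency needs neither the logarithm in (1), nor bounded weights, nor full rank.

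**Example 1 (Bernoulli weights).** Let the edge probabilities be $p+\rho P_{kl}$, with a known $p\le1/2$ and $\rho=o(p)$. After subtracting $p$, Definition 1 holds with $\gamma\rho=p(1-p)+\rho$ and a suitable $\zeta$. The upper bounds therefore cover networks whose degrees diverge arbitrarily slowly.

**Example 2 (Normal and heavy-tailed weights).** Let each noise entry be a multiple of a fixed centred variable of finite variance, with arbitrary multipliers that keep the variances below $\sigma_A^2$. Then $N=\sigma_A^2/\rho^2$. Theorem 1 shows that no such choice is harder than Normal noise with every variance equal to $\sigma_A^2$.

**Example 3 (signed networks).** For weights in $\{-1,1\}$ take $\gamma\rho=1$. In case (ii), BiVE beats random guessing as soon as $\lim\rho^4n_rn_c>1$, and its error is at most $\Phi(-\sqrt{\lambda_*})+\varepsilon+o(1)$.

**Example 4 (the Lindeberg condition cannot be dropped).** Take $P=(1,0)'$, $\pi_r=(\frac12,\frac12)$, $\gamma=1$, and Bernoulli weights with means $\rho P_{k1}$. Formula (4) gives $\Phi(-\sqrt b/2)$. With independent random labels, a fraction $e^{-b}$ of the first community has no edges and cannot be told apart from the second. The risk is thus at least $e^{-b}/2-o(1)$. For $b=0.04$ this is $0.480$, while the formula gives $0.460$.

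## 3. Bipartite Degree-Corrected Distribution-Free model

This section allows the expected weights to vary within a community.

### 3.1. Model and algorithm

Fix $\theta_0>0$ and probability measures $\nu_r,\nu_c$ on $[\theta_0,1]$.

**Definition 3.** The class $\mathcal P_N^{\rm dc}$ is defined as in Definition 1, with $\Omega=\rho\,\Theta_rZ_rPZ_c'\Theta_c$. The diagonal matrices $\Theta_r,\Theta_c$ have unknown entries in $[\theta_0,1]$. Within each community, their empirical law is at $1$-Wasserstein distance at most $\zeta$ from $\nu_r$ or $\nu_c$, respectively.

Now (3) holds with $X=\Theta_rZ_r$ and $Y=\Theta_cZ_c$. Let $\mu_r$ be the law of $\theta e_g$, where $\theta\sim\nu_r$ and $g\sim\pi_r$ are independent, and define $\mu_c$ likewise. Regular sequences, formula (4), and both algorithms are defined with these measures.

### 3.2. The optimality of BiVE under degree correction

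**Theorem 3.** *With these definitions, Lemmas 1–3 hold, and Theorem 1 holds for $\mathcal P_N^{\rm dc}$.*

Qing and Wang (2023) bound each variance by a multiple of $\theta_r(i)\theta_c(j)$. Our upper bound covers such variances. Our lower bound refers to the common variance bound in (2).

## 4. Discussion

Under BiDFM, not knowing the distributions and variances of the edges costs nothing in the limiting worst-case risk. That risk equals the Bayes error of the Gaussian model and is given by (4).

The results are asymptotic. They assume fixed numbers of communities and comparable $n_r$ and $n_c$, so they do not replace the bounds of Qing and Wang (2023) outside that range. BiVE also uses $\rho$, $\gamma$ and the community proportions, which BiSC does not need, and its tuning constants may depend on $P$. We do not claim polynomial time outside Theorem 2. Gaps between statistical and computational limits are conjectured even for Gaussian noise (Miolane, 2017). We leave open the exact risk for very unequal $n_r$ and $n_c$, and the exact risk without the Lindeberg condition.

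## Appendix A. Proof of theoretical results for BiVE

We work in the setting of Section 3, which contains that of Section 2 by taking $\theta_0=1$. Always $|x_i'Py_j|\le1$ and $|Py_j|^2\le K_r$.

A worst-case upper bound follows once it is proved along every regular sequence. Random subsets containing fixed fractions of the nodes again form regular sequences, outside an event of probability $o(1)$. We condition on such subsets without further comment.

### A.1. Preliminaries

We use two published results.

**Fact A** (Payaró and Palomar, 2009; Chen et al., 2022, Section 2). *For the observation $w=Sx+S^{1/2}\xi$ with any compactly supported prior, $\psi$ is convex and $C^1$ on $\{S\succeq0\}$, and $\nabla\psi=\Psi/2$. The derivative of $\Psi$ in direction $H$ is $\mathbb E[\mathsf CH\mathsf C]$, where $\mathsf C$ is the posterior covariance.*

In particular, $\Psi$ is nondecreasing and $\Psi\preceq\mathbb Exx'$. The function $\mathcal E_r$ is continuous. It is nonincreasing because an observation with matrix $S+H$ is equivalent to two independent observations with matrices $S$ and $H$.

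**Fact B** (Chen et al., 2022, Theorem 1.1 and Remark 1.2, for tensors of order two). *Let $\mathsf X$ be a random $n\times K$ matrix with entries in $[-1,1]$, and let $\mathsf P$ be a fixed $K\times K$ matrix. For $t\ge0$ and $h\succeq0$, observe $\sqrt{2t/n}\,\mathsf X\mathsf P\mathsf X'$ and $\mathsf X\sqrt{2h}$ in independent standard Gaussian noise. Let $nF_n(t,h)$ be the log-likelihood ratio against pure noise. Suppose that $\mathbb EF_n(0,\cdot)$ converges pointwise to a $C^1$ function $\psi_0$, and that $\mathbb E\sup_D|F_n-\mathbb EF_n|^2\to0$ for every compact $D$. Then, locally uniformly,*
$$\mathbb EF_n(t,h)\to\sup_{q\succeq0}\inf_{\tilde h\succeq0}\big\{\operatorname{tr}(q(h-\tilde h))+\psi_0(\tilde h)+t\operatorname{tr}(q\mathsf Pq\mathsf P')\big\}.$$

We also need a standard estimate.

**Lemma 4.** *If $B\in\mathbb R^{n_r\times n_c}$ has independent centred entries of variance at most $\sigma^2$, then*
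$$\mathbb E\|B\|_\square\le\sigma\big(n_r\sqrt{n_c}+2n_c\sqrt{n_r}\big),\qquad \operatorname{Var}\|B\|_\square\le\sigma^2n_rn_c.$$

*Proof.* We have $\|B\|_\square=\max_{v\in\{\pm1\}^{n_c}}\sum_i|(Bv)_i|$ and $\mathbb E|(Bv)_i|\le\sigma\sqrt{n_c}$. Let $\epsilon_i$ be independent random signs. By symmetrization and contraction, the expected maximum of the centred sum is at most
$$2\,\mathbb E\max_v\sum_i\epsilon_i(Bv)_i=2\sum_j\mathbb E\Big|\sum_i\epsilon_iB_{ij}\Big|\le2\sigma n_c\sqrt{n_r}.$$
The variance bound is the Efron–Stein inequality. ∎

Let $B_{ij}$ be the centred version of $W_{ij}^21\{|W_{ij}|\le\zeta\sqrt N\}$. By (3),
$$A_{ij}^2-\sigma_{ij}^2=B_{ij}+\tilde B_{ij},\qquad \operatorname{Var}B_{ij}\le\zeta^2N,\qquad \mathbb E|\tilde B_{ij}|\le2\zeta+3N^{-1/2}.\tag{6}$$

### A.2. Proof of Lemma 1

Take any sequence of triples $(i,U,\Sigma)$, and put $\Sigma_i=N^{-1}\sum_j\sigma_{ij}^2U_jU_j'\preceq\Sigma$. By passing to a subsequence, assume that $\Sigma_i$, $\Sigma$ and $M(U)x_i$ converge.

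The first term of the score has mean $M(U)x_i$ and covariance $\Sigma_i$. It is asymptotically normal by (3) and Lindeberg's theorem. By (6),
$$\mathbb E\Big\|N^{-1}\sum_jA_{ij}^2U_jU_j'-\Sigma_i\Big\|\le C(\zeta+N^{-1/2}).$$
Hence the second term is $(\Sigma-\Sigma_i)^{1/2}\xi_i+o_P(1)$. Since $\xi_i$ is independent of $A$, the claim follows. ∎

### A.3. Proof of Lemma 2

Here $o_\eta(1)$ denotes a deterministic quantity that tends to zero with $\eta$ when $L$ is fixed.

*Identifiability.* Suppose $\chi_M=\chi_{M_0}$ on the unit ball. Compare derivatives of order $q$ at zero and cancel the positive factor $\mathbb E\theta^q$. The measures $\sum_k\pi_{r,k}\delta_{Me_k}$ and $\sum_k\pi_{r,k}\delta_{M_0e_k}$ then have the same moments, so they are equal. Applying Assumption 1 at each atom gives $M=M_0\Pi$ for a permutation matrix $\Pi$ that preserves $\pi_r$. By compactness, uniformly over bounded $M,M_0$,
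$$\max_{\omega\in\mathcal W}|\chi_M(\omega)-\chi_{M_0}(\omega)|\le2\sqrt\eta\quad\Longrightarrow\quad\|M-M_0\Pi\|\le o_\eta(1)\ \text{ for some such }\Pi.\tag{7}$$

*Uniform concentration.* Only matrices with $\|\Sigma(U_s)\|\le bK_r+2$ can be accepted. For these, $M(\mathbf U)$ is bounded by the Cauchy–Schwarz inequality, and $e^{\omega'\Sigma(\mathbf U)\omega/2}$ is bounded as well.

Given the lists, the scores in $\mathcal I_0$ are independent. By Lemma 1, the mean of $\hat\chi_{\mathbf U}(\omega)$ is $\chi_{M(\mathbf U)}(\omega)+o(1)$, uniformly. There are at most $e^{L\kappa_0N}$ tuples. For small $\kappa_0$, Hoeffding's inequality and a union bound show that, with probability tending to one,
$$\max_{\omega\in\mathcal W}|\hat\chi_{\mathbf U}(\omega)-\chi_{M(\mathbf U)}(\omega)|\le\eta\quad\text{for all these tuples.}\tag{8}$$

Put $q_{S,k}=p_{S,k}^L/\sum_lp_{S,l}^L$. These functions are Lipschitz in $w$, uniformly in $S$. Use the same auxiliary random variables in Step 3 for all candidates. The list $\mathcal L_s$ is independent of the rows in $\mathcal I_s$, so the preceding argument applies again. With probability tending to one, the fraction of $i\in\mathcal I_s$ to which $(S,U)$ assigns the label $\varpi(g_i)$ is at least
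$$\mathbb E\,q_{S,\varpi(g)}\big(M(U)x+(S+2\eta I)^{1/2}\xi\big)-\eta.\tag{9}$$
The expectation is over $\xi$ and $x\sim\mu_r$, whose label is $g$. The bound holds simultaneously for all $s$, all $\varpi$, all $S\in\mathcal S$, and all $U\in\mathcal L_s$ with $\Sigma(U)\preceq S+2\eta I$.

*Conclusion.* With probability at least $1-L\eta-o(1)$, both (8) and (9) hold and every list contains an $(S_0,\eta)$-feature. Pair these features with a point $S_1\in\mathcal S$ within $\eta$ of $S_0$. The discrepancy in Step 2 is at most $\eta+2\eta\sqrt L$, so this pair is accepted when $\eta$ is small. The chosen pair $(S,\mathbf U)$ therefore has $\mathcal E_r(S)\le\mathcal E_r(S_0)+o_\eta(1)$.

By (7) and (8), a single $\Pi$ satisfies $\|M(U_s)-S\Pi\|\le o_\eta(1)$ for all $s$. Let $\varpi$ be its permutation. The pair $(\Pi x,\varpi(g))$ has the law of $(x,g)$. With $w=Sx+S^{1/2}\xi$, the quantity (9) is therefore at least
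$$\mathbb E\sum_kp_{S,k}(w)q_{S,k}(w)-o_\eta(1)\ge K_r^{-1/L}\big(1-\mathcal E_r(S)\big)-o_\eta(1).$$
Here we used $\sum_kp_k^{L+1}/\sum_kp_k^L\ge(K_r^{-1}\sum_kp_k^L)^{1/L}$, which follows from log-convexity of moments. Finally, $1-K_r^{-1/L}\le(\log K_r)/L$, and $\mathcal I_0$ contains at most a fraction $1/L$ of the rows. ∎

### A.4. The Gaussian model

In this subsection the $x_i\sim\mu_r$ and $y_j\sim\mu_c$ are independent, and $A=N^{-1/2}XPY'+G$. For $H\succeq0$, let $O(H)$ be an observation of $YH^{1/2}$ in fresh standard Gaussian noise. Let $\mathcal Z(H)$ be the likelihood ratio of $(A,O(H))$ against pure noise. We claim that, in $L^1$,
$$N^{-1}\log\mathcal Z(H)\to F(H):=\max_{Q_r,Q_c\succeq0}\Big\{\mathcal V(Q_r,Q_c)+\frac b2\operatorname{tr}(HQ_c)\Big\}.\tag{10}$$

Apply Fact B with $n=n_r+n_c$ and
$$\mathsf X=\begin{pmatrix}X&0\\0&Y\end{pmatrix},\qquad \mathsf P=\begin{pmatrix}0&P\\0&0\end{pmatrix},\qquad t=\frac n{2N},\qquad h=\begin{pmatrix}0&0\\0&H/2\end{pmatrix}.$$
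Here $\psi_0(h)=\{a\psi_r(2h_{rr})+b\psi_c(2h_{cc})\}/(a+b)$, where $h_{rr},h_{cc}$ are the diagonal blocks. This function is $C^1$.

The Efron–Stein and Gaussian Poincaré inequalities give $\operatorname{Var}F_n=O(1/N)$. On compact sets, $F_n$ is Lipschitz in $(\sqrt t,\sqrt h)$ with a random constant bounded in $L^2$. A finite net therefore gives the required uniform concentration.

Off-diagonal blocks of $q$ can only lower the infimum in Fact B, because $\psi_0$ and the last trace ignore them. Substituting $q=\operatorname{diag}(aQ_r,bQ_c)/(a+b)$ and multiplying by $a+b$ gives (10).

The functions $\psi_r^*,\psi_c^*$ are lower semicontinuous. By Fact A they are infinite unless $Q_r\preceq\mathbb Exx'$ and $Q_c\preceq\mathbb Eyy'$. So the maximizers of $\mathcal V$ form a nonempty compact set, and $S^*\preceq bK_rI$. Let $\beta(H)$ be the maximum of $\operatorname{tr}(HQ_c)$ over this set. For $H\succeq0$ and $\tau>0$,
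$$\frac{F(\tau H)-F(0)}\tau\ge\frac b2\beta(H),\qquad \lim_{\tau\downarrow0}\frac{F(\tau H)-F(0)}\tau=\frac b2\beta(H).\tag{11}$$
The inequality is immediate. For the limit, bound the quotient by $\frac b2\operatorname{tr}(HQ_c)$ at a maximizer for $\tau H$. As $\tau\downarrow0$, all limit points of such maximizers maximize $\mathcal V$.

Put $n_0=\lfloor N^{1/4}\rfloor$. Let $\mathcal D_t$ be generated by the first $n_r-1$ rows of $A$, by $x_1,\dots,x_{n_0}$, and by $O(tI)$. Write $\bar Y=\mathbb E[Y\mid\mathcal D_t]$.

The unnormalized density of $\mathbb G_{A,P}$ has one factor for each row $i$. The logarithm of that factor is bounded in absolute value by $N^{-1/2}\sum_j|A_{ij}|+C$, whether $x_i$ is fixed or integrated out. Conditioning on $\mathcal D_t$ instead of $A$ changes $n_0+1$ factors and adds one for $O(tI)$. Hence, for $t\le1$,
$$\operatorname{Law}(Y\mid\mathcal D_t)\propto e^{\Delta}\,\mathbb G_{A,P},\qquad \mathbb E\sup|\Delta|\le C\big(\sqrt t\,N+N^{3/4}\big).\tag{12}$$

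**Lemma 5.** *The matrix $Q^*$ is unique and is nondecreasing in $a$ and $b$. Moreover, there is a sequence $t=t_N\to0$ with the following property. If $Y^1,Y^2$ are conditionally independent draws from $\operatorname{Law}(Y\mid\mathcal D_t)$, then $\bar Y'\bar Y/n_c$ and $(Y^1)'Y^2/n_c$ converge to $Q^*$ in probability.*

The existence of a greatest element is related to Proposition 3.9 of Chen et al. (2022).

*Proof.* Let $t\in[\delta,2\delta]$ and $\hat Q=\bar Y'\bar Y/n_c$. Fix $0\preceq H\preceq I$. Let $\phi_t(\tau)$ be the function $\psi$ of Fact A for the prior $\operatorname{Law}(Y\mid\mathcal D_t)$ and a fresh observation $O(\tau H)$. It is convex, vanishes at zero, and has slope $\frac{n_c}2\operatorname{tr}(H\hat Q)$ there.

The logarithm in the definition of $\phi_t(\tau)$ differs from $\log\mathcal Z(\tau H)-\log\mathcal Z(0)$ by at most $2\sup|\Delta|$. By (10) and (12),
$$\mathbb E\big|N^{-1}\phi_t(\tau)-F(\tau H)+F(0)\big|\le C\sqrt t+o(1).\tag{13}$$
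This also holds at $t=0$.

Convexity gives $\frac{n_c}2\operatorname{tr}(H\hat Q)\le\phi_t(\tau)/\tau$. Let $N\to\infty$, then $\delta\to0$, then $\tau\to0$. By (11) and (13),
$$\mathbb E\big(\operatorname{tr}(H\hat Q)-\beta(H)\big)_+\to0.$$
In the other direction, $\delta H\preceq tI$. Monotonicity of $\Psi$, convexity, (13) and (11) give
$$\frac{n_c}2\,\mathbb E\operatorname{tr}(H\hat Q)\ge\mathbb E\,\frac{d\phi_0}{d\tau}(\delta)\ge\frac{\mathbb E\,\phi_0(\delta)}\delta\ge\frac{Nb}2\beta(H)-o(N).$$
Thus $\operatorname{tr}(H\hat Q)\to\beta(H)$ in $L^1$ as $N\to\infty$ and then $\delta\to0$.

These matrices $H$ span the symmetric matrices. So $\hat Q$ converges to a deterministic $\bar Q$ with $\operatorname{tr}(H\bar Q)=\beta(H)$ for all of them. Every admissible choice of $Q^*$ satisfies $Q^*\preceq\bar Q$ and $\operatorname{tr}Q^*=\beta(I)=\operatorname{tr}\bar Q$. Therefore $Q^*=\bar Q$.

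By exchangeability of the columns, $\mathbb E\hat Q=\mathbb E\,\bar y_1\bar y_1'$. Adding rows or columns, with $t=\delta$ fixed, enlarges $\mathcal D_t$ and can only increase this matrix. This proves monotonicity.

Let $\mathsf C_t$ be the conditional covariance matrix of all the entries of $Y$. Fact A gives $\frac d{dt}\mathbb E\|\bar Y\|_F^2=\mathbb E\|\mathsf C_t\|_F^2$. Since $\|\bar Y\|_F^2\le n_c$, some $t\in[\delta,2\delta]$ has $\mathbb E\|\mathsf C_t\|_F^2\le n_c/\delta$.

An entry of $(Y^1)'Y^2$ is the inner product of two conditionally independent vectors $u,v$. Its conditional mean is the corresponding entry of $\bar Y'\bar Y$. In terms of the conditional means and covariances of $u$ and $v$, its conditional variance is
$$\operatorname{tr}(\mathsf C_u\mathsf C_v)+\bar u'\mathsf C_v\bar u+\bar v'\mathsf C_u\bar v\le3n_c\|\mathsf C_t\|_F.$$
The expectation of this bound is $O(N^{3/2}\delta^{-1/2})$. Letting $\delta=\delta_N\to0$ slowly enough completes the proof. ∎

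### A.5. Proof of Lemma 3

Let $\mathcal B(Y,\epsilon)$ be the set of tuples $(Y^1,\dots,Y^m)$ for which $U=m^{-1}\sum_lY^lP'$ is an $(S^*,\epsilon)$-feature when the true column matrix is $Y$. For a set $\mathcal B$ of positive prior measure, put
$$\Gamma_{\mathcal B}(A)=\log\mathbb G_{A,P}^{\otimes m}(\mathcal B).$$
This is a difference of two log-partition functions. Their derivatives in $A_{ij}$ are cumulants of $N^{-1/2}\sum_l(x_i^l)'Py_j^l$. Hence, uniformly in $A$ and $\mathcal B$, and for every matrix $D$,
$$|\partial_{ij}^q\Gamma_{\mathcal B}|\le CN^{-q/2}\quad(q=1,2,3),\qquad \Big|\sum_{i,j}D_{ij}\,\partial_{ij}^2\Gamma_{\mathcal B}\Big|\le\frac CN\|D\|_\square.\tag{14}$$
For the second bound, write each variance as half the mean squared difference of two independent copies. Expanding the square gives a bounded number of terms $u_iv_j/N$ with $|u_i|,|v_j|\le1$. They are averaged under a measure that does not depend on $(i,j)$.

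By (14) and the Efron–Stein inequality, $\Gamma_{\mathcal B}$ has variance $O(N)$ whenever its argument has independent entries of variance at most one.

*Step 1: Gaussian noise and random labels.* In the model of Section A.4, draw $Y^1,\dots,Y^m$ independently from $\operatorname{Law}(Y\mid\mathcal D_{t_N})$. Together with $Y$, they are conditionally independent and identically distributed. Lemma 5 gives
$$M(U)=S^*+o_P(1),\qquad \Sigma(U)\preceq S^*+\big(bK_r/m+o_P(1)\big)I.$$
So the tuple lies in $\mathcal B(Y,\eta/3)$ with probability tending to one. By (12), changing the sampling law to $\mathbb G_{A,P}^{\otimes m}$ costs a factor at most $e^{2m\sup|\Delta|}=e^{o_P(N)}$. Therefore $\Gamma_{\mathcal B(Y,\eta/3)}(A)=o_P(N)$.

*Step 2: Gaussian noise and the given labels.* Now let $X,Y$ belong to the given regular sequence. Put $\Omega=N^{-1/2}XPY'$ and $\mathcal B=\mathcal B(Y,\eta/2)$.

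By Step 1 and Fubini's theorem, there are deterministic $\tilde X,\tilde Y$, with empirical laws tending to $\mu_r,\mu_c$, such that
$$\Gamma_{\mathcal B(\tilde Y,\eta/3)}\big(N^{-1/2}\tilde XP\tilde Y'+G\big)\ge-o(N)$$
with probability at least $1/2$. This statement is invariant under reordering the nodes. Weak convergence on a compact set implies Wasserstein convergence, so we can order them to get
$$\sum_i|x_i-\tilde x_i|+\sum_j|y_j-\tilde y_j|=o(N).$$
Replacing $\tilde X,\tilde Y$ by $X,Y$ then changes $\mathcal H$ uniformly by $o(N)$. Also $\mathcal B(\tilde Y,\eta/3)\subset\mathcal B$ for large $N$. Since $\Gamma_{\mathcal B}\le0$ and its variance is $O(N)$,
$$\mathbb E\,\Gamma_{\mathcal B}(\Omega+G)=o(N).\tag{15}$$

*Step 3: general noise.* Put $V_{ij}=1-\sigma_{ij}^2$ and $A^\circ_{ij}=A_{ij}+V_{ij}^{1/2}G_{ij}$. The entries of $A^\circ$ are independent and have the same means and variances as those of $\Omega+G$. Replace them one at a time and expand to second order.

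By (14), the Taylor remainder for a noise value $z$ is at most $C\min\{z^2/N,\,|z|^3/N^{3/2}\}$. By (3), its expectation is $O(\zeta/N+N^{-3/2})$. Summing over the $O(N^2)$ entries and using (15) gives $\mathbb E\,\Gamma_{\mathcal B}(A^\circ)=o(N)$. The variance bound then yields $\mathbb E[\Gamma_{\mathcal B}(A^\circ)\mid A]=o_P(N)$.

The matrix $V$ is feasible in Step 1 of Algorithm 2. By (6) and Lemma 4,
$$\|\hat V-V\|_\square\le2\,\|A\circ A-(\sigma_{ij}^2)\|_\square=o_P(N^2).$$
Condition on $A$ and interpolate linearly between the variance profiles $V$ and $\hat V$ of the added noise. By Gaussian integration by parts, the derivative of the conditional mean of $\Gamma_{\mathcal B}$ is the conditional mean of $\frac12\sum_{i,j}(\hat V-V)_{ij}\partial_{ij}^2\Gamma_{\mathcal B}$. By (14) this is $o_P(N)$, uniformly along the path. Given $A$, the variance of $\Gamma_{\mathcal B}(A^\sharp)$ is $O(N)$. Hence $\Gamma_{\mathcal B}(A^\sharp)=o_P(N)$.

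*Step 4: sampling.* By Lemma 4, $\|A^\sharp\|_\square\le CN^{3/2}$ with probability tending to one. Suppose that the entries of $\tilde P-P$ are at most $\epsilon$ in absolute value. Replacing $P$ by $\tilde P$ then changes $\mathcal H$ uniformly by at most $C\epsilon N$, and changes each entry of $U$ by at most $\epsilon$.

Take $\epsilon$ small in terms of $\eta,m,\kappa$. With probability tending to one, each repetition then yields an $(S^*,\eta)$-feature with conditional probability at least
$$(\epsilon/2)^{K_rK_c}\,e^{-Cm\epsilon N-o(N)}\ge e^{-\kappa N/2}.$$
There are $\lfloor e^{\kappa N}\rfloor$ conditionally independent repetitions, so the lemma follows. ∎

### A.6. Proof of Theorems 1 and 3

Monotonicity of $R_r$ follows from Lemma 5.

*Upper bound.* The lists in BiVE are computed from regular networks with parameters $(a_L,b)$, where $a_L=a(L-1)/(L+1)$. Take $m\ge4bK_r/\eta$ and $\kappa=\kappa_0(L,\eta)$. By Lemmas 2 and 3, the limiting risk is at most
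$$R_r(a_L,b)+\frac{1+\log K_r}L+\epsilon_L(\eta).$$
Choose $L$ large and then $\eta$ small.

*Lower bound.* Use the model of Section A.4. Since $\zeta\ge N^{-1/3}$, the law of $A$ given $X,Y$ belongs to the class with probability tending to one. It therefore suffices to bound the Bayes risk of an arbitrary estimator $\hat g$.

First we remove the permutation from the loss. Reveal $x_i$ on a uniformly random set $\mathcal J$ of $n_0$ rows. Relabel $\hat g$ by the permutation with the fewest errors on $\mathcal J$, and call the result $\tilde g$. Each of the $K_r!$ sample error proportions has standard deviation at most $1/(2\sqrt{n_0})$. Hence
$$\frac1{n_r}\sum_i\mathbb P(\tilde g_i\ne g_i)\le\mathbb E\,\ell(\hat g,g)+\frac{K_r!}{\sqrt{n_0}}.$$
Let $e_N$ be the Bayes error for $g_{n_r}$ given $\mathcal D_{t_N}$ and the last row of $A$. By exchangeability, $\mathbb P(\tilde g_i\ne g_i\mid\mathcal J)\ge e_N$ for every $i\notin\mathcal J$. So $\mathbb E\,\ell(\hat g,g)\ge e_N-o(1)$.

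It remains to compute $e_N$. The vector $x_{n_r}$ is independent of $(Y,\mathcal D_{t_N})$. Let $\langle\cdot\rangle$ denote averaging over independent draws from $\operatorname{Law}(Y\mid\mathcal D_{t_N})$. Given $\mathcal D_{t_N}$ and $x_{n_r}=u$, the last row has density
$$z\mapsto\big\langle e^{v'z-|v|^2/2}\big\rangle,\qquad v=N^{-1/2}YP'u,$$
with respect to the standard Gaussian law. Put $\bar v=\langle v\rangle$. The squared $L^2$ distance from this density to $e^{\bar v'z-|\bar v|^2/2}$ is
$$\big\langle e^{(v^1)'v^2}\big\rangle-2\big\langle e^{\bar v'v}\big\rangle+e^{|\bar v|^2}\le\big\langle e^{(v^1)'v^2}\big\rangle-e^{|\bar v|^2},$$
by Jensen's inequality. Both exponents on the right are bounded and tend to $u'S^*u$, by Lemma 5.

So, up to $o(1)$ in expected total variation, the last row is $N^{-1/2}\bar YP'x_{n_r}+\xi$. The Bayes error in that experiment is $\mathcal E_r(P\bar Y'\bar YP'/N)$, which tends to $\mathcal E_r(S^*)$. Thus $e_N\to R_r(a,b)$.

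*The limit.* For $0<t<1$ we have $R_r(a,b)\le R_r(ta,b)\le R_r(ta,tb)$. Along a ray, the monotone function $R_r$ has at most countably many discontinuities. At every other point, $R_r(a-,b)=R_r(a,b)$. ∎

## Appendix B. Proof of theoretical results for the polynomial-time version

### B.1. Improving a feature

Call $S$ *reachable at $(a,b)$* if, for every $\eta>0$, some polynomial-time generator has the following property. Along every regular sequence with parameters $(a,b)$, its list contains an $(S,\eta)$-feature with probability at least $1-\eta-o(1)$. Define *column-reachable* in the same way for the transposed network. Reachability persists when $a$ increases, because rows can be discarded at random.

The next lemma carries out half a step of state evolution by sample splitting. Lei and Zhu (2017) and Zhou and Amini (2020) used sample splitting to refine community estimates.

**Lemma 6.** *If $S$ is reachable at $(a,b)$ and $\tilde a>a$, then $\tilde aP'\Psi_r(S)P$ is column-reachable at $(\tilde a,b)$. The same holds with rows and columns exchanged.*

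*Proof.* Split the rows at random into $L$ folds, where $\tilde a(1-1/L)>a$. For each fold $\mathcal I_s$, run the generator with accuracy $\tilde\eta$ on the other rows. For every choice of one member $U_s$ from each list, output the matrix $\tilde U$ with rows
$$\tilde U_i=P'f_S\big(w_i(U_s,S+\tilde\eta I)\big),\qquad i\in\mathcal I_s.$$
This takes polynomial time, and the entries are bounded.

With probability at least $1-L\tilde\eta-o(1)$, every list contains an $(S,\tilde\eta)$-feature. The first such member of list $s$ is independent of the rows in $\mathcal I_s$. The function $f_S$ is bounded and Lipschitz, and $\mathbb E f_S(w)x'=\mathbb Ef_S(w)f_S(w)'=\Psi_r(S)$.

Apply Lemma 1 and the law of large numbers in each fold. Both $\tilde U'XP/N$ and $\tilde U'\tilde U/N$ are then within $C\sqrt{\tilde\eta}+o_P(1)$ of $\tilde aP'\Psi_r(S)P$. Take $\tilde\eta$ small. ∎

Letting $P$ and $S$ range over fine finite nets multiplies the list size by a constant. So these matrices need not be supplied to the generator.

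### B.2. Proof of Theorem 2

*Reduction to a starting point.* Let $(Q_r,Q^*)$ maximize $\mathcal V$. Then $Q_r$ maximizes $\frac12\operatorname{tr}(S^*Q)-\psi_r^*(Q)$. By convexity the maximum is $\psi_r(S^*)$, attained at $\Psi_r(S^*)$. Hence $S^*$ attains the supremum defining $\psi_r^*(Q_r)$. Differentiating in positive semidefinite directions gives $Q_r\preceq\Psi_r(S^*)$. In the same way, $Q^*\preceq\Psi_c(aP'Q_rP)$. It follows that $S^*\preceq T(S^*)\preceq\bar S$, and iteration gives
$$S^*\preceq S^\infty.\tag{16}$$

Suppose that some $S_0$ is reachable at all parameters near $(a,b)$ and that $T^t(S_0)\to S^\infty$. Fix $t\ge1$. Start slightly below $(a,b)$ and apply Lemma 6 alternately to rows and columns, $2t$ times in all. By continuity, a matrix arbitrarily close to $T^t(S_0)$, and bounded by $\bar S$, is reachable at $(\tilde a,b)$ for some $\tilde a<a$.

Lemma 2, with $t$ and $L$ large, now gives a polynomial-time estimator with risk at most $\mathcal E_r(S^\infty)+\varepsilon+o(1)$. By Theorem 1 and (16),
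$$R_r(a,b)\le\liminf\mathcal R_N\le\limsup\mathcal R_N\le\mathcal E_r(S^\infty)\le R_r(a,b).$$
It remains to find $S_0$ and evaluate the limit in each case.

**Case (i).** Fix $b/a$, let $a$ be large, and take $S_0=\bar S/2$. Constants in this case do not depend on $a$. Put $D_r=\operatorname{diag}(\pi_r)$.

*Convergence of the iteration.* The Bhattacharyya bound gives
$$\mathcal E_r(S)\le\sum_{k<\tilde k}\exp\big\{-(e_k-e_{\tilde k})'S(e_k-e_{\tilde k})/8\big\}.\tag{17}$$
The rows of $P$ are distinct, so $\mathcal E_r(S)\le Ce^{-ca}$ for $S\succeq S_0$. The posterior covariance satisfies $\|\mathsf C\|\le1$ and $\mathbb E\operatorname{tr}\mathsf C\le2\mathcal E_r(S)$. For $S\succeq S_0$, therefore, $\Psi_r(S)=D_r-\mathbb E\mathsf C\succeq D_r/2$.

An observation of $y$ with matrix $aP'\Psi_r(S)P$ is then at least as informative as $(aD_r/2)^{1/2}Py+\xi$. The latter estimates $Py$ with error covariance $2D_r^{-1}/a$. Thus
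$$0\preceq\bar S-T(S)\preceq(2b/a)D_r^{-1}\qquad\text{for }S\succeq S_0.\tag{18}$$
The matrix $\bar S-T(S)$ is supported on the range of $P$, where the eigenvalues of $\bar S$ are at least $ca$. So $T$ maps $\{S_0\preceq S\preceq\bar S\}$ into itself.

By Fact A, $\Psi_r$ has Lipschitz constant at most $Ce^{-ca}$ on this set, and $\Psi_c$ has Lipschitz constant at most one. Hence $T$ has Lipschitz constant at most $Ca^2e^{-ca}<1$, and $T^t(S_0)\to S^\infty$. Combining (17) and (18) at $S^\infty$ gives (5).

*Reaching $S_0$.* We use Grothendieck's inequality, as Guédon and Vershynin (2016) do. Let $\hat B$ minimize $\|\sqrt NA-B\|_F^2$ over matrices $B_{ij}=u_i'v_j$ with $|u_i|\le1$ and $|v_j|\le\sqrt{K_r}$, where the vectors have any dimension. This is a semidefinite program, and additive accuracy one suffices. The matrix $B_0=XPY'$ is feasible.

For parameters within distance one of $(a,b)$, Grothendieck's inequality and Lemma 4 give, with probability tending to one,
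$$\|\hat B-B_0\|_F^2\le2\sqrt N\operatorname{tr}\big(W'(\hat B-B_0)\big)+1\le C\sqrt N\|W\|_\square+1\le Ca^{3/2}N^2.$$
Each community has at least $caN$ rows. So it contains a row of $\hat B$ with squared error at most $Ca^{1/2}N$. Use these $K_r$ rows as the columns of $\hat U$. Then $\|\hat U-YP'\|_F^2\le Ca^{1/2}N$, so both $M(\hat U)$ and $\Sigma(\hat U)$ equal $\bar S+O(a^{3/4})$.

Let $\Pi_0$ be the orthogonal projection onto the range of $P$. We have $M(\hat U)\Pi_0=M(\hat U)$, and $\Pi_0M(\hat U)$ is invertible on that range. With $\dagger$ denoting the pseudoinverse, put
$$E=\tfrac12\bar S\,\big(\Pi_0M(\hat U)\big)^\dagger=\tfrac12\Pi_0+O(a^{-1/4}).$$
Then $E=\Pi_0E\Pi_0$, and $U=\hat UE'$ satisfies $M(U)=S_0$. The matrix $\Sigma(U)=\bar S/4+O(a^{3/4})$ is supported on the range of $P$, so $\Sigma(U)\preceq S_0$.

List $\hat UE'$ for all $K_r$-tuples of rows of $\hat B$ and all $E$ in a fine net of the unit ball. This shows that $S_0$ is reachable.

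**Case (ii).** Put $p=(1,-1)'$, so that $P=pp'$. Direct calculation gives
$$T(\lambda pp')=b\,\varphi(a\varphi(\lambda))\,pp',\qquad \mathcal E_r(\lambda pp')=\Phi(-\sqrt\lambda),\qquad \bar S=b\,pp'.$$
The function $\varphi$ is increasing and concave, with $\varphi(0)=0$ and slope one at zero (Deshpande et al., 2017). It is bounded, nonconstant and analytic on $(0,\infty)$, so it is strictly concave.

If $ab\le1$, then $S^\infty=0$, which is reached by $U=0$. If $ab>1$, the iteration converges from every $\lambda>0$ to the unique positive fixed point $\lambda_*$. It therefore suffices to reach $\lambda_0pp'$ for one $\lambda_0>0$. Our construction is a recursive form of the colour-coded self-avoiding walks of Hopkins and Steurer (2017) and Ding et al. (2020).

Fix $\underline a<a$ and $\underline b<b$ with $\vartheta=1/(\underline a\,\underline b)<1$, and consider any parameters strictly above $(\underline a,\underline b)$. The constants $C,C_0,C_1$ below depend only on $\underline a$ and $\underline b$. Write $x_i,y_j$ for the signs $p'x_i,p'y_j$, so that $A_{ij}=N^{-1/2}x_iy_j+W_{ij}$. For a vector $v$ indexed by a set $\mathcal C$ of columns, put
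$$\alpha(v)=\frac1{|\mathcal C|}\sum_{j\in\mathcal C}y_jv_j,\qquad q(v)=\frac{|v|^2}{|\mathcal C|}.$$
Use the same notation for vectors indexed by rows.

*A linear step.* Take row folds $\mathcal I_s$ and vectors $v^s$ on $\mathcal C$, where $v^s$ is independent of the entries in $\mathcal I_s\times\mathcal C$. For $i\in\mathcal I_s$, set
$$u_i=\frac{\sqrt N}{|\mathcal C|}\sum_{j\in\mathcal C}A_{ij}v_j^s=\alpha(v^s)x_i+z_i.$$
Given $v^s$, the $z_i$ in fold $s$ are independent and centred, with variance at most $Nq(v^s)/|\mathcal C|$. Hence
$$\begin{aligned}\mathbb Eq(u)&\le\max_s\Big\{\mathbb E\alpha(v^s)^2+\frac N{|\mathcal C|}\mathbb Eq(v^s)\Big\},\\ \|\alpha(u)-1\|_{L^2}&\le\max_s\Big\{\|\alpha(v^s)-1\|_{L^2}+\Big(\frac{N\,\mathbb Eq(v^s)}{|\mathcal C|\,|\mathcal I_s|}\Big)^{1/2}\Big\}.\end{aligned}\tag{19}$$
The step from rows to columns is defined symmetrically.

*First stage.* Fix $\eta\in(0,1)$. Set aside $k=\lceil c_2\log N\rceil$ columns and enumerate their $2^k$ sign patterns. For the correct pattern, put $u_i^0=\sqrt N\,k^{-1}\sum_jA_{ij}y_j$, where the sum is over these columns. On any fixed set of at least $\underline aN$ rows,
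$$\mathbb Eq(u^0)\le1+N/k,\qquad \|\alpha(u^0)-1\|_{L^2}\le C/\sqrt k.$$

Split the rows, and the remaining columns, into $L_1=\lceil c_1\log N\rceil$ nearly equal folds each. For unions $\mathcal I$ and $\mathcal C$ of row and column folds, define recursively:

- $u^0(\mathcal I,\mathcal C)$ is the restriction of $u^0$ to $\mathcal I$;
- $v^t(\mathcal I,\mathcal C)$ is the linear step from the vectors $u^t(\mathcal I,\mathcal C\setminus\mathcal C_s)$, where $\mathcal C_s$ runs over the folds of $\mathcal C$;
- $u^{t+1}(\mathcal I,\mathcal C)$ is the linear step from the vectors $v^t(\mathcal I\setminus\mathcal I_s,\mathcal C)$, where $\mathcal I_s$ runs over the folds of $\mathcal I$.

Each vector depends only on the entries in $\mathcal I\times\mathcal C$ and in the columns set aside. So the independence required for (19) holds.

Compute $v=v^{t_1}$ on the full sets, where $t_1=\lceil\log N/\log(1/\vartheta)\rceil$, and extend it by zero. There are at most $2(t_1+1)4^{L_1}$ intermediate vectors, so the time is polynomial. Every set that occurs omits at most $t_1+1$ folds. For large $c_1$, all of them satisfy $|\mathcal I|\ge\underline aN$ and $|\mathcal C|\ge\underline bN$.

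As long as $\|\alpha-1\|_{L^2}\le1$, the first line of (19) gives $\mathbb Eq\le C(1+\vartheta^tN/k)$ at level $t$. The initial error and the increments in the second line then sum to at most
$$C\big(t_1\sqrt{L_1/N}+\sqrt{L_1/k}\big).$$
Taking $c_2/c_1$ large closes the induction. For large $N$ we obtain
$$\|\alpha(v)-1\|_{L^2}\le\eta,\qquad \mathbb Eq(v)\le C_0.\tag{20}$$

*Second stage.* We need a bound on $q$ that holds with high probability and does not depend on $\eta$. Choose $D$ with $\vartheta^DC_0\le\eta$. Perform $2D$ further alternating linear steps, each with a fixed number of nearly equal folds. The input for each fold is computed recursively without that fold. Take enough folds that all subnetworks have parameters above $(\underline a,\underline b)$. Run the first stage at each of the boundedly many leaves of this recursion, and enumerate all combinations of sign patterns.

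With a fixed number of folds, each step satisfies
$$\alpha(u)=\operatorname{avg}_s\alpha(v^s)+o_P(1),\qquad q(u)\le\operatorname{avg}_s\Big\{\alpha(v^s)^2+\frac N{|\mathcal C|}q(v^s)\Big\}+o_P(1).\tag{21}$$
The terms linear in $z_i$ are handled by Chebyshev's inequality. For the quadratic term, write $W=W^{(1)}+W^{(2)}$, where the summands are the centred parts of the entries below and above $\zeta\sqrt N$ in absolute value. For any unit vector $v$, (3) gives
$$\mathbb E(W^{(2)}v)_i^2\le\zeta,\qquad \mathbb E(W^{(1)}v)_i^2\le1,\qquad \mathbb E(W^{(1)}v)_i^4\le3+4\zeta^2N.$$
So the average of $(Wv)_i^2$ over a fold of size at least $cN$ is at most $1+o_P(1)$, uniformly in $v$. This proves (21).

Iterate (21) and apply Jensen's inequality. With bars denoting averages over the leaves, the final vector satisfies
$$\alpha(v)=\overline\alpha+o_P(1),\qquad q(v)\le C\,\overline{\alpha^2}+\vartheta^D\,\overline q+o_P(1).$$
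By (20) and Markov's inequality, $\overline{(\alpha-1)^2}\le1/9$ and $\vartheta^D\overline q\le1$ with probability at least $1-9\eta^2-\eta$. Hence $\alpha(v)\ge1/2$ and $q(v)\le C_1$ with probability at least $1-10\eta-o(1)$.

Clip the entries of $v$ at $\pm4C_1$. This changes entry $j$ by at most $v_j^2/(4C_1)$. The clipped vector $\tilde v$ therefore has $\alpha(\tilde v)\ge1/4$ and $q(\tilde v)\le C_1$. Put
$$\lambda_0=\frac{\underline b}{16C_1},\qquad c_*=\frac{\lambda_0N}{n_c\,\alpha(\tilde v)},\qquad U=c_*\tilde v\,p'.$$
Then $M(U)=\lambda_0pp'$ and $\Sigma(U)\preceq\lambda_0pp'$. The unknown scalar $c_*$ is bounded, so it can be enumerated on a fine grid. Since $\eta$ is arbitrary and $\lambda_0$ does not depend on it, $\lambda_0pp'$ is reachable. ∎

## References

Braun, G. and Tyagi, H. (2023). Minimax optimal clustering of bipartite graphs with a generalized power method. *Information and Inference* 12.

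Chatterjee, S. (2006). A generalization of the Lindeberg principle. *Annals of Probability* 34.

Chen, H.-B., Mourrat, J.-C. and Xia, J. (2022). Statistical inference of finite-rank tensors. *Annales Henri Lebesgue* 5. arXiv:2104.05360.

Deshpande, Y., Abbe, E. and Montanari, A. (2017). Asymptotic mutual information for the balanced binary stochastic block model. *Information and Inference* 6. arXiv:1507.08685.

Ding, J., Hopkins, S. B. and Steurer, D. (2020). Estimating rank-one spikes from heavy-tailed noise via self-avoiding walks. *NeurIPS*. arXiv:2008.13735.

Guédon, O. and Vershynin, R. (2016). Community detection in sparse networks via Grothendieck's inequality. *Probability Theory and Related Fields* 165.

Guionnet, A., Ko, J., Krzakala, F. and Zdeborová, L. (2022). Low-rank matrix estimation with inhomogeneous noise. arXiv:2208.05918.

Guionnet, A., Ko, J., Krzakala, F. and Zdeborová, L. (2023). Estimating rank-one matrices with mismatched prior and noise: universality and large deviations. arXiv:2306.09283.

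Hopkins, S. B. and Steurer, D. (2017). Efficient Bayesian estimation from few samples: community detection and related problems. *FOCS*.

Lei, J. and Zhu, L. (2017). Generic sample splitting for refined community recovery in degree corrected stochastic block models. *Statistica Sinica* 27.

Lelarge, M. and Miolane, L. (2019). Fundamental limits of symmetric low-rank matrix estimation. *Probability Theory and Related Fields* 173.

Löffler, M., Zhang, A. Y. and Zhou, H. H. (2021). Optimality of spectral clustering in the Gaussian mixture model. *Annals of Statistics* 49.

Miolane, L. (2017). Fundamental limits of low-rank matrix estimation: the non-symmetric case. arXiv:1702.00473.

Mossel, E. and Xu, J. (2016). Density evolution in the degree-correlated stochastic block model. *COLT*.

Ndaoud, M., Sigalla, S. and Tsybakov, A. B. (2022). Improved clustering algorithms for the bipartite stochastic block model. *IEEE Transactions on Information Theory* 68.

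Payaró, M. and Palomar, D. P. (2009). Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels. *IEEE Transactions on Information Theory* 55.

Qing, H. (2026). Exact community recovery in bipartite networks. arXiv:2609.12445.

Qing, H. and Wang, J. (2023). Community detection for weighted bipartite networks. *Knowledge-Based Systems* 274. arXiv:2109.10319.

Reeves, G., Mayya, V. and Volfovsky, A. (2019). The geometry of community detection via the MMSE matrix. *ISIT*.

Rohe, K., Qin, T. and Yu, B. (2016). Co-clustering directed graphs to discover asymmetries and directional communities. *Proceedings of the National Academy of Sciences* 113.

Xu, M., Jog, V. and Loh, P.-L. (2020). Optimal rates for community estimation in the weighted stochastic block model. *Annals of Statistics* 48.

Zhang, A. Y. and Zhou, H. H. (2024). Leave-one-out singular subspace perturbation analysis for spectral clustering. *Annals of Statistics* 52.

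Zhou, Z. and Amini, A. A. (2020). Optimal bipartite network clustering. *Journal of Machine Learning Research* 21.
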